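# Short Proofs of the Randomization Tradeoff under Nominal and Compromised Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that allocate resources by log-linear learning may lose the ability to observe one another. For singleton set cover games with marginal-contribution utilities, Hill, Collins, and Brown recently proved two theorems about this risk. First, every game has a temperature at which stationary efficiency is near-optimal when all agents are informed and positive when all are blind. Second, no temperature selection scheme bounds the blind efficiency away from zero over all games. In this paper, we give short, self-contained proofs of both theorems. The first follows from one application of Jensen's inequality, which yields the explicit guarantees $1-\eta$ and $(1-\eta)/n$ for $n$ agents and any $\eta\in(0,1)$. The second follows from counting in a game whose resources all have the same value, where temperature has no effect on blind agents.

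## 1. Introduction

A standard way to coordinate a multiagent system is to give each agent a utility function and a learning rule. In resource allocation, marginal-contribution utilities paired with low-temperature log-linear learning lead to near-optimal long-run behavior (Blume, 1993; Marden and Shamma, 2012). This guarantee assumes *nominal* communication, in which agents observe each other's actions. If communication is *compromised* and all $n$ agents are blind, a Nash equilibrium may achieve only $1/n$ of the optimum (Grimsman et al., 2020). Simulations suggest that a well-chosen temperature can recover part of this loss (Seaton and Brown, 2021).

Hill et al. (2026) examine whether one temperature can serve both settings in singleton set cover games. They prove a robustness result for each fixed game (their Theorem 3.1) and rule out a guarantee that is uniform over games (their Theorem 4.1). The first proof combines a zero-temperature limit for informed agents with a full-support argument for blind agents. The second builds a sequence of star-graph games with four kinds of resources. It splits into two cases, according to whether the selected temperatures tend to zero, and analyzes the limiting choice probabilities in each. These are the only earlier proofs known to us, and they prompt a question:

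*Can both theorems be proved without following the agents' behavior through any limit?*

We show that they can, and we keep the original theorem numbers. Theorem 3.1 handles both communication settings with a single inequality. The original proof is already short, so the gain here is that two arguments become one and the constants become explicit. The larger simplification is in Theorem 4.1. When all resources have equal value, a blind agent chooses uniformly at every temperature. One game therefore defeats all temperature selection schemes at once, and no sequence, case distinction, or exponential estimate is needed.

The ingredients are familiar. Our inequality is the standard entropy bound on the mean of a Gibbs distribution, and Maddux et al. (2024, Lemma 4) give a related explicit temperature for potential games. Comparing a potential with the objective is the potential method of Anshelevich et al. (2008); see Asadpour and Saberi (2009) for efficiency bounds under noisy dynamics. Hiding one useful resource among indistinguishable shared ones is a known device in lower bounds for matching, and our game is a stripped-down relative of the instance of Dobzinski et al. (2014). Our contribution is the observation that these devices give both theorems directly.

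## 2. Model

We work in the model of Hill et al. (2026).

### 2.1 Singleton Set Cover Games

There are $n$ agents and a finite set $\mathcal R$ of resources with values $v(r)\ge0$. Agent $i$ picks one resource $a_i$ from a nonempty set $\mathcal A_i\subseteq\mathcal R$. An action profile is written $a=(a_i,a_{-i})\in\mathcal A:=\mathcal A_1\times\dots\times\mathcal A_n$. It covers the set $R(a)=\{a_1,\dots,a_n\}$ and has objective value

$$W(a):=\sum_{r\in R(a)}v(r).$$

Let $a^*$ maximize $W$, and assume that $W^*:=W(a^*)>0$. The class of these games is denoted $\mathcal G$.

### 2.2 Utilities of Informed and Blind Agents

An *informed* agent uses the marginal-contribution utility $U_i(a)=W(a)-W(\emptyset,a_{-i})$, where $\emptyset$ means that agent $i$ covers nothing. A *blind* agent computes its contribution as if it were alone, so $U_i(a)=v(a_i)$. Each $G\in\mathcal G$ has a nominal version $G_I$, in which every agent is informed, and a compromised version $G_B$, in which every agent is blind.

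### 2.3 Log-Linear Learning

Fix a temperature $\tau>0$. At each step one agent $i$ is drawn at random, uniformly or with any fixed positive probabilities. It moves to $r\in\mathcal A_i$ with probability proportional to $e^{U_i(r,a_{-i})/\tau}$. This finite Markov chain is irreducible, so it has a unique stationary distribution, denoted $\pi^S_\tau$ for the game $G_S$, $S\in\{I,B\}$.

Both distributions have the classical Gibbs form (Blume, 1993). Setting

$$\Phi_I(a):=W(a),\qquad \Phi_B(a):=\sum_{i=1}^n v(a_i),$$

we have

$$\pi^S_\tau(a)=\frac{e^{\Phi_S(a)/\tau}}{Z_S},\qquad Z_S:=\sum_{a'\in\mathcal A}e^{\Phi_S(a')/\tau}.\tag{1}$$

To verify this, note that in $G_S$ the difference $\Phi_S-U_i$ does not depend on $a_i$. An update by agent $i$ therefore redraws $a_i$ from its conditional distribution under (1) given $a_{-i}$, which leaves (1) unchanged.

### 2.4 Stationary Efficiency

The efficiency of $G_S$ is

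$$\mathrm{Eff}_\tau(G_S):=\frac{E_{a\sim\pi^S_\tau}[W(a)]}{W^*}.$$

A *temperature selection scheme* is any map $\tau:\mathcal G\to\mathbb R_{>0}$.

### 2.5 Equal-Value Game

For positive integers $k$ and $n$, the game $H(k,n)$ has $n$ agents, and every resource has value $1$. There are $k-1$ *shared* resources available to all agents, and each agent has one *private* resource available to no one else. Each agent thus has $k$ actions. The optimum is $W^*=n$, attained when everyone picks their private resource.

## 3. An Explicit Robust Temperature

We begin with the robustness result. At low temperature the mean of $\Phi_S$ cannot fall far below $W^*$, and this one fact supplies both guarantees.

**Theorem 3.1.** *Let $G\in\mathcal G$, with the utilities and learning rule of Section 2. For every $\eta>0$, there exist $\tau>0$ and $\delta>0$ such that*

$$\mathrm{Eff}_\tau(G_I)\ge1-\eta\qquad\text{and}\qquad\mathrm{Eff}_\tau(G_B)\ge\delta.$$

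*If $\eta<1$, one may take $\delta=(1-\eta)/n$ and any $\tau>0$ with $\tau\ln|\mathcal A|\le\eta W^*$.*

*Proof:* It suffices to treat $\eta<1$. Take $\tau$ as stated, let $S\in\{I,B\}$, and write $E$ for expectation under $\pi^S_\tau$. Since $\Phi_S\ge W$, the term of $a^*$ alone gives $Z_S\ge e^{W^*/\tau}$. By Jensen's inequality and (1),

$$e^{-E[\Phi_S]/\tau}\le E\big[e^{-\Phi_S/\tau}\big]=\frac{|\mathcal A|}{Z_S}\le|\mathcal A|\,e^{-W^*/\tau}.$$

Hence $E[\Phi_S]\ge W^*-\tau\ln|\mathcal A|\ge(1-\eta)W^*$. For $S=I$, this is the nominal guarantee. For $S=B$, it gives the compromised guarantee, because each $v(a_i)\le W(a)$ and so $\Phi_B\le nW$. ∎

In words, blind agents nearly maximize the total value they select, and duplicated selections cost at most a factor of $n$. The prescribed temperature depends on the sizes of the action sets, but $\delta$ does not.

## 4. No Temperature Helps When Resources Look Alike

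The guarantee $\delta$ in Theorem 3.1 depends on the number of agents. We now show that no positive constant can replace it, even if nominal performance is disregarded.

**Theorem 4.1.** *Assume the utilities and learning rule of Section 2. For every $\delta>0$, there exists $G\in\mathcal G$ such that $\mathrm{Eff}_\tau(G_B)<\delta$ for all $\tau>0$. In particular, $\mathrm{Eff}_{\tau(G)}(G_B)<\delta$ for every temperature selection scheme.*

*Proof:* Let $G=H(k,n)$. All values are equal, so $\pi^B_\tau$ is uniform for every $\tau$, and each agent picks its private resource with probability $1/k$. The agents thus cover $n/k$ private resources in expectation, and at most $k-1$ shared ones. Dividing by $W^*=n$ gives

$$\mathrm{Eff}_\tau(G_B)\le\frac1k+\frac{k-1}{n}.\tag{2}$$

For $k>2/\delta$ and $n=k^2$, the right side is less than $2/k<\delta$. ∎

The obstacle is that a blind agent has no reason to favor the one resource that only it can cover. Exact ties are not essential. Give the resources of $H(k,k^2)$ any values in $[1/2,1]$, with no private resource worth more than a shared one. Each private resource is still picked with probability at most $1/k$, and $W^*\ge k^2/2$. The same count then gives efficiency below $4/k$ at every temperature.

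### 4.1 Sharpness of the Bounds

Both theorems are now proved. As a supplement, we show that the constants $1/k$ and $1/n$ in the short proofs are the best possible.

**Proposition 4.2.** *Let $\mathrm{Best}(G):=\sup_{\tau>0}\mathrm{Eff}_\tau(G_B)$, and let $k$ and $n$ be positive integers.*

1. *Over games in $\mathcal G$ with at most $k$ actions per agent and any number of agents, the infimum of $\mathrm{Best}(G)$ is $1/k$.*
2. *Over games in $\mathcal G$ with $n$ agents and action sets of any size, the infimum of $\mathrm{Best}(G)$ is $1/n$.*

*Proof: Part 1:* Letting $n\to\infty$ in (2) gives the upper bound. For the lower bound, $\pi^B_\tau$ tends to the uniform distribution as $\tau\to\infty$. Under that distribution each resource in $R(a^*)$ is covered with probability at least $1/k$, so the mean of $W$ is at least $W^*/k$.

*Part 2:* Letting $\eta\to0$ in Theorem 3.1 gives the lower bound. For the upper bound we use the star-graph game of Hill et al. (2026), with parameters $\alpha\in(0,1/2]$, $\varepsilon>0$, and $m\ge1$. A hub of value $1$ is available to all agents and is the only action of agent $1$. Every other agent also has $m+2$ private resources: one of value $1-\alpha$, one of value $\alpha$, and $m$ of value $\varepsilon$.

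By (1), a blind agent $i\ge2$ picks $r\in\mathcal A_i$ with probability $e^{v(r)/\tau}/z$, where $z=\sum_{r'\in\mathcal A_i}e^{v(r')/\tau}$. Since $z\ge e^{1/\tau}$ and $z\ge m$,

$$z=z^{1-\alpha}z^{\alpha}\ge e^{(1-\alpha)/\tau}m^{\alpha}.$$

The resources of value $1-\alpha$ and $\alpha$ are therefore each picked with probability at most $m^{-\alpha}$, whatever the temperature. As $W^*\ge1+(n-1)(1-\alpha)$, we obtain

$$\mathrm{Best}(G)\le\frac{1+(n-1)(m^{-\alpha}+\varepsilon)}{1+(n-1)(1-\alpha)}.$$

Letting $m\to\infty$ and then $\alpha,\varepsilon\to0$ sends the right side to $1/n$. ∎

Thus, if the temperature may be tuned to the game, arbitrarily poor compromised efficiency requires both many agents and large action sets.

## 5. Conclusion

For singleton set cover games with marginal-contribution utilities and log-linear learning, the robustness theorem of Hill et al. (2026) follows from one inequality, and their impossibility theorem follows from one count. The proofs also strengthen both statements: the temperature and guarantees are explicit, and the bad game does not depend on the selection scheme. Our results concern stationary behavior when all agents are informed or all are blind. When only some agents are blind, the derivation of (1) no longer applies, and we do not address that case.
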